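# The Generalization Error of Stochastic Mirror Descent Can Be Any Continuous Function of the Mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an over-parametrized model, the potential (or mirror) of stochastic mirror descent (SMD) decides which interpolating solution is found, and therefore affects the test error. Existing theory computes this error for a given potential and a given distribution. We ask which dependences on the potential are possible at all. For linear classification of two Gaussian classes with a common covariance, the answer is governed by the limiting ratio $\delta$ of samples to parameters and by the Bayes error $e_*$. If $\delta=0$ or $e_*=0$, every continuous function from a compact family of separable mirrors to $[e_*,\frac12]$ is the uniform limit of the generalization error on some sequence of mixtures. The possible pointwise limits are exactly the functions of Baire class one with these values. In particular, for each mirror there are data on which it is Bayes optimal while every other mirror does no better than guessing. If $\delta$ and $e_*$ are both positive, two laws hold instead, whatever the covariance: the error is Hölder-$\frac12$ under multiplicative perturbations of the potential, and the error of $\ell_q$-SMD has bounded quadratic variation in $q\in[1,\infty]$.

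## 1 Introduction

Stochastic mirror descent is a family of training algorithms indexed by a convex potential, in which the quadratic potential gives SGD. On an over-parametrized linear model, SMD started at the minimizer of its potential selects the interpolating weight vector of least potential (Gunasekar et al., 2018; Azizan and Hassibi, 2019). This choice affects generalization. For ResNet-18 on CIFAR-10, Azizan et al. (2022) found the $\ell_{10}$ potential best and the $\ell_1$ potential worst. In the CIFAR-10 experiments of Sun et al. (2023), $\ell_3$ was best.

To understand how the error depends on the potential, Akhtiamov and Hassibi (2023) computed it for linear classification of isotropic Gaussian mixtures. They gave one mixture on which $\ell_2$ beats $\ell_1$ and another on which $\ell_1$ beats $\ell_2$. Asymptotic formulas are also available for general covariances (Loureiro et al., 2021; Akhtiamov et al., 2024). In regression there are benign overfitting results for general norms (Koehler et al., 2021; Barzilai and Shamir, 2026; Adamczak et al., 2026), an example in which intermediate exponents are best (Donhauser et al., 2022), and optimal preconditioners or potentials for a given prior (Amari et al., 2021; Oravkin and Rebeschini, 2021; Varma and Hassibi, 2025).

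These works start from a distribution and evaluate or optimize the potential. They leave open whether any general law ties the errors of different mirrors together. Must the error be unimodal in $q$? If $\ell_2$ and $\ell_{10}$ both generalize, must $\ell_3$? Is some mirror dominated by another, so that it can be discarded?

We answer these questions for Gaussian mixtures, with a dichotomy.

- **If the model is heavily over-parametrized, or the Bayes error vanishes, there is no such law.** The error can be any continuous function of the mirror, simultaneously over an infinite-dimensional family of mirrors (Theorem 7). We also determine all possible pointwise limits (Theorem 8).
- **In every other regime there are laws that hold for all means and covariances** (Theorem 9). For instance, the number of times the error of $\ell_q$-SMD can swing by a given amount is bounded in terms of the over-parametrization ratio and the Bayes error alone.

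The closest result in spirit is that of Chen et al. (2021), who prescribe the ascents and descents of the least squares risk as features are added. Here the distribution is the same for all algorithms, the algorithm varies, and the values of the error are prescribed. The no-free-lunch theorem of Wolpert (1996) averages over unstructured targets. In our mixtures the Bayes classifier is linear, and all the algorithms fit the same linear model exactly.

The main idea is that a covariance matrix can make SMD solve a small convex program of our choice. These programs resemble the nonlinear resistor networks of Minty (1960). We show that they can imitate neural networks whose activation function is the mirror map itself, and can thereby compute any continuous functional of that map. We borrow three further ideas:

- differentiating a smoothed activation with respect to a weight, from Leshno et al. (1993);
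- using pure noise features either as a regularizer (Zhou et al., 2020) or, near the interpolation threshold, as an amplifier (Hastie et al., 2022);
- subtracting two points in a common cell of a partition, as in partial coloring arguments (Spencer, 1985).

Section 2 sets up the problem, introduces two models and collects the lemmas. Section 3 states the main theorems. Section 4 applies them to specific families of mirrors, Section 5 evaluates an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $Q$ for the standard normal tail function. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Stochastic Mirror Descent

Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n<d$, and sample losses $L_i$ that vanish exactly when $x_i^Tw=y_i$, SMD with potential $\psi$ iterates
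$$\nabla\psi(w_t)=\nabla\psi(w_{t-1})-\eta\nabla L_{i_t}(w_{t-1}).$$
Let $\psi$ be minimized at $0$ and let $w_0=0$. Whenever the iterates converge to an interpolator, the limit is
$$\hat w_\psi=\arg\min\{\psi(w):\ x_i^Tw=y_i,\ i=1,\dots,n\}.\tag{1}$$
Like Akhtiamov and Hassibi (2023), we take (1) as the output of SMD.

Most of the paper concerns separable potentials $\psi(w)=\sum_j\rho(w_j)$, for which we write $\hat w_\rho$. We call $\rho$ a *mirror* if it has the following properties.

- It is even and differentiable, with $\rho(0)=0$.
- Its derivative is an increasing bijection of $\mathbb R$, with $\rho'(1)=1$.
- For some $C\ge1$, both $\varphi=\rho'$ and $\varphi=(\rho')^{-1}$ satisfy
$$|\varphi(t)-\varphi(t')|\le Ce^{C|t|}\,|t-t'|^{1/C}\qquad\text{whenever }|t-t'|\le1.\tag{2}$$

The condition $\rho'(1)=1$ only removes a constant factor, which does not affect (1). It implies $\rho(t)\ge|t|-1$.

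Let $\mathcal P$ be the set of mirrors, with the (metrizable) topology of locally uniform convergence of $\rho'$. Let $\mathcal P_C$ be the subset satisfying (2) with constant $C$. It is compact by the Arzelà–Ascoli theorem. The class $\mathcal P$ contains $|t|^q/q$ for all $1<q<\infty$ and, after normalization, sums of such powers, $\cosh t-1$, and the hyperbolic entropies.

### 2.2 Binary Classification for a Gaussian Mixture Model

Given the label $y=\pm1$, the feature vector is $x\sim\mathcal N(y\mu,\Sigma)$. Thus the vectors $y_ix_i$ are iid $\mathcal N(\mu,\Sigma)$, and $w$ interpolates when $y_ix_i^Tw=1$ for all $i$. The classifier $\operatorname{sign}(x^Tw)$ has generalization error
$$E(w)=Q\Big(\frac{\mu^Tw}{\|\Sigma^{1/2}w\|}\Big).$$

A *sequence of mixtures in the regime $(\delta,e_*)$* is a sequence $(\mu,\Sigma)$, indexed by $n$, with
$$\Sigma\succ0,\qquad n/d\to\delta\in[0,1),\qquad \|\Sigma^{-1/2}\mu\|\to s\in(0,\infty],\qquad e_*=Q(s).$$
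Here $e_*$ is the limiting Bayes error. Singular covariances will appear only as an intermediate step.

We also use the affine map
$$r(w)=\big(1-\mu^Tw,\ \Sigma^{1/2}w\big)\in\mathbb R^{d+1}.$$
Its squared norm is the population square loss of $w$.

### 2.3 Convex Gaussian Min-Max Theorem (CGMT)

We use the CGMT of Thrampoulidis et al. (2015) in a form that allows a linear map $B$. This is the one-block case of the generalized CGMT of Akhtiamov et al. (2024).

**Theorem 1 (CGMT).** *Let $\mathcal S_w\subset\mathbb R^d$ and $\mathcal S_\lambda\subset\mathbb R^n$ be compact, let $\Xi$ be continuous, and let $B\in\mathbb R^{d\times d}$. Let $Z,g,h$ have iid standard normal entries, and put*
$$\Phi=\min_{\mathcal S_w}\max_{\mathcal S_\lambda}\ \lambda^TZBw+\Xi(w,\lambda),\qquad 
\phi=\min_{\mathcal S_w}\max_{\mathcal S_\lambda}\ \|Bw\|h^T\lambda-\|\lambda\|g^TBw+\Xi(w,\lambda).$$
*Then $\mathbb P(\Phi\le t)\le2\mathbb P(\phi\le t)$ for all $t$. If the sets are convex and $\Xi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi>t)$.*

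### 2.4 Two Explicit Models

Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$, and let $b=(1,0,\dots,0)$. A *circuit* consists of weights $\pi\in(0,\infty)^{k+1}$, a subspace $U\subset\mathbb R^{k+1}$ not orthogonal to $b$, and a vector $c\in\mathbb R^{k+1}$. Put
$$\Psi_\rho(u)=\sum_j\pi_j\rho(u_j),\qquad u(\rho)=\arg\min\{\Psi_\rho(u):u\in U,\ u_0=1\}.$$
The *response* of the circuit is the function $f(\rho)=c^Tu(\rho)$.

A *block mixture* has parameters $p\in(0,\infty)^{k+1}$, $m\in\mathbb R^{k+1}$, $S\succeq0$ and $\alpha,\gamma>0$. Let $N=\lceil(1+\gamma^2)n\rceil$ and $N_j=\lceil p_jN\rceil$. To generate $yx$, draw $\xi\sim\mathcal N(m,S)$ and list $N_j$ copies of $\xi_j/N_j$ for each $j$. Then append $N$ independent $\mathcal N(0,1/(\alpha^2N))$ noise features. The dimension is $(1+o(1))(1+\gamma^2)(1+\sum_jp_j)\,n$.

Given a circuit, let $P$ be the orthogonal projection onto $U^\perp$. We embed the circuit in a block mixture in two ways.

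- **Model A**, with parameters $\alpha,\gamma$:
$$p=\pi,\qquad m=b,\qquad S=P+\gamma^2cc^T.$$
We will take $\gamma$ small. The noise features can then absorb only residuals of order $\gamma$, and they magnify these by $1/\gamma$ at test time.

- **Model B**, with parameters $s<\infty$ and $\theta,\tau,\gamma$:
$$p=\tau(b+\theta\pi),\qquad m=\tau b,\qquad S=\tau^2(s^{-2}bb^T+cc^T)+\gamma^2P,\qquad\alpha=\gamma.$$
We will take $\gamma$ large. The noise features then memorize the labels harmlessly, and the circuit alone determines the predictions.

### 2.5 Some Useful Lemmas

For $g\sim\mathcal N(0,I_d)$, call $w$ *$a$-admissible* if $g^T\Sigma^{1/2}w\ge a\sqrt n\,\|r(w)\|$. The first lemma is a standard consequence of the CGMT.

**Lemma 2.** *Fix $\eta\in(0,1)$. For any $\mu$, any $\Sigma\succeq0$ and any compact set $\mathcal C$, all depending on $n$,*
$$\mathbb P(\mathcal C\text{ contains an interpolator})\le2\,\mathbb P(\mathcal C\text{ contains a }(1-\eta)\text{-admissible point})+o(1).$$
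*If $\mathcal C$ is also convex, then*
$$\mathbb P(\mathcal C\text{ contains no interpolator})\le2\,\mathbb P(\mathcal C\text{ contains no }(1+\eta)\text{-admissible point})+o(1).$$

**Lemma 3.** *Let $\Sigma\succ0$, and let $\psi:\mathbb R^d\to[0,\infty)$ be even, convex and zero exactly at the origin. Then $\mathbb P(E(\hat w_\psi)\le\frac12)\ge\frac12$.*

The next lemma is the heart of the construction.

**Lemma 4.** *For every compact $\mathcal K\subset\mathcal P$, the responses of circuits are dense in $C(\mathcal K)$.*

To describe SMD on a block mixture, realize a standard normal variable $G$ as the normal quantile function on $(0,1)$. For $u\in\mathbb R^{k+1}$ and $V\in L^2(0,1)$, put
$$R(u)^2=(1-m^Tu)^2+u^TSu,\qquad J_\rho(u,V)=\sum_jp_j\rho(u_j)+\mathbb E\rho(\alpha V),$$
$$\Delta(u,V)=\sqrt{1+\gamma^2}\ \mathbb E[GV]-\sqrt{R(u)^2+\|V\|_2^2}.$$

**Lemma 5.** *For each $\rho\in\mathcal P$, the function $J_\rho$ has a unique minimizer $(u_\rho,V_\rho)$ on $\{\Delta\ge0\}$. On the block mixture,*
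$$E(\hat w_\rho)\ \longrightarrow\ \mathcal E(\rho):=Q\Big(\frac{m^Tu_\rho}{\sqrt{u_\rho^TSu_\rho+\|V_\rho\|_2^2}}\Big)$$
*in probability, uniformly over $\rho\in\mathcal P_C$, for every $C$.*

In Model B the circuit sees a rescaled mirror. Define $z_\rho>0$ and $\mathcal T\rho\in\mathcal P$ by
$$\mathbb E\big[G\,(\rho')^{-1}(\rho'(z_\rho)G)\big]=1,\qquad(\mathcal T\rho)(t)=\frac{\rho(z_\rho t)}{z_\rho\,\rho'(z_\rho)}.$$

**Lemma 6.** *The map $\mathcal T$ is continuous and injective on $\mathcal P_C$. For a circuit with response $f$:*

*(A) In Model A, $\mathcal E(\rho)$ is arbitrarily close to $Q(1/|f(\rho)|)$, uniformly on $\mathcal P_C$, if one takes $\alpha$ small and then $\gamma$ small.*

*(B) In Model B, $\mathcal E(\rho)$ is arbitrarily close to $Q\big((s^{-2}+f(\mathcal T\rho)^2)^{-1/2}\big)$, uniformly on $\mathcal P_C$, if one takes $\theta$ small, then $\tau$ small, and then $\gamma$ large.*

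**Proof.** See the Appendix for all five lemmas. ∎

## 3 Main Results

We start with the regimes in which nothing constrains the dependence on the mirror.

**Theorem 7.** *Let $\delta\in[0,1)$ and $e_*\in[0,\frac12)$ satisfy $\delta e_*=0$, and let $d=d(n)>n$ be any sequence with $n/d\to\delta$. Let $\mathcal K$ be a closed subset of some $\mathcal P_C$, and let $e:\mathcal K\to[e_*,\frac12]$ be continuous. Then there is a sequence of mixtures of dimension $d(n)$, in the regime $(\delta,e_*)$, such that*
$$\sup_{\rho\in\mathcal K}\big|E(\hat w_\rho)-e(\rho)\big|\longrightarrow0\quad\text{in probability.}$$

**Proof.** See the Appendix. ∎

All mirrors are trained on the same sample. When $e_*=0$, one percent more parameters than samples is enough. When $e_*>0$, the ratio $d/n$ may diverge arbitrarily slowly.

Theorem 7 leads to a complete description of the possible limits. Recall that a function is of *Baire class one* if it is a pointwise limit of continuous functions.

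**Theorem 8.** *Let $\delta$, $e_*$ and $d(n)$ be as in Theorem 7, and let $\mathcal Q$ be $\mathcal P$ or any $\sigma$-compact subset of it. For a function $e:\mathcal Q\to\mathbb R$, the following are equivalent.*

1. *On some sequence of mixtures of dimension $d(n)$ in the regime $(\delta,e_*)$, we have $E(\hat w_\rho)\to e(\rho)$ in probability for every $\rho\in\mathcal Q$.*
2. *The function $e$ is of Baire class one and takes values in $[e_*,\frac12]$.*

**Proof.** See the Appendix. ∎

The last theorem covers all the remaining regimes. Its potentials are arbitrary even convex functions $\mathbb R^d\to[0,\infty)$ that vanish exactly at the origin. They need not be separable and may depend on $n$. If (1) has several solutions, any measurable choice is allowed.

**Theorem 9.** *Consider any sequence of mixtures in a regime with $\delta>0$ and $e_*=Q(s)>0$. Suppose that $E(\hat w_\psi)$ converges in probability to a constant $e(\psi)$ for each of the potentials below.*

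*(a) If $\psi_1(w)\le\psi_2((1+\epsilon)w)$ and $\psi_2(w)\le\psi_1((1+\epsilon)w)$ for all $w$, then*
$$|e(\psi_1)-e(\psi_2)|^2\le\frac{4s^2\sqrt{1+s^2}}{\pi\delta}\,\epsilon.$$

*(b) For any $M$ and any $1\le q_0<q_1<\dots<q_M\le\infty$,*
$$\sum_{j=1}^M\big|e(\ell_{q_j})-e(\ell_{q_{j-1}})\big|^2\le\frac{4(1+s^2)^{3/2}}{\delta}\Big(25+\log\frac{\sqrt{1+s^2}}{\delta^2}\Big).$$

**Proof.** See the Appendix. ∎

Neither bound involves the condition number of $\Sigma$. Part (b) does not follow from part (a), because the distortion between two different $\ell_q$ norms grows as a power of $d$.

By (b), the condition $\delta e_*=0$ in Theorem 7 is necessary. It remains necessary even if one asks only for smooth curves on a short interval of exponents, with values in a short interval of errors, since such curves can have arbitrarily large sums of squared increments.

## 4 Specific Results

In this section we fix any regime with $\delta e_*=0$.

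### 4.1 One Mirror Against All Others

**Corollary 10.** *For every closed set $\mathcal F\subset\mathcal P$ there is a sequence of mixtures on which $E(\hat w_\rho)\to e_*$ for all $\rho\in\mathcal F$ and $E(\hat w_\rho)\to\frac12$ for all $\rho\in\mathcal P\setminus\mathcal F$.*

**Proof.** The indicator of a closed subset of a metric space is of Baire class one. Apply Theorem 8. ∎

Taking $\mathcal F$ to be a single point shows that every mirror, SGD included, is on some data the only one that learns anything. So no mirror is dominated by another, or even by the best of all the others. Theorem 7 with a finite $\mathcal K$ also shows that every ranking of finitely many mirrors occurs, with any prescribed errors.

### 4.2 The $\ell_q$ Potentials

**Corollary 11.** *Every continuous $e:(1,\infty)\to[e_*,\frac12]$ is the limiting error curve of $\ell_q$-SMD on some sequence of mixtures, uniformly on compact sets of exponents.*

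**Proof.** Apply Theorem 7 to an increasing sequence of compact intervals and diagonalize. ∎

For this family the circuits can be written down. Take $\pi_j=1$, $c_0=0$ and $U=\{u:u_0=\sum_{j=1}^k2^{-j}u_j\}$. The optimality conditions say that $u_j^{q-1}$ is proportional to $2^{-j}$ for $j\ge1$. With $x=2^{-1/(q-1)}$, the response is therefore
$$f(\ell_q)=\frac{\sum_{j=1}^kc_jx^j}{\sum_{j=1}^k(x/2)^j}.\tag{3}$$
Moreover $\mathcal T$ fixes each $\ell_q$ potential. Designing an error curve in $q$ thus reduces to polynomial approximation in $x$.

### 4.3 Diagonal Networks

Write $w=w_+^2-w_-^2$ entrywise, and run gradient flow on the square loss from $w_\pm=a\mathbf 1$. Woodworth et al. (2020, Theorem 1) show that an interpolating limit equals $\hat w_{\rho_a}$, where $\rho_a'(t)$ is proportional to $\operatorname{arcsinh}(t/2a^2)$. Small $a$ gives the rich regime and large $a$ gives the kernel regime.

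**Corollary 12.** *Every continuous $e:(0,\infty)\to[e_*,\frac12]$ is the limit of $a\mapsto E(\hat w_{\rho_a})$ on some sequence of mixtures, uniformly on compact sets of initialization scales.*

**Proof.** On a compact interval, $a\mapsto\rho_a$ is a continuous injection into some $\mathcal P_C$. Argue as in Corollary 11. ∎

## 5 Numerical Illustration

In (3) take $k=2$, $c_2=\frac52$ and $c_1=-\frac52\,2^{-1/9}$, so that $f(\ell_q)=10(x-2^{-1/9})/(2+x)$. For Model B with $s=2$, the limiting formula in Lemma 6(B) gives the values below. They are evaluations of that formula, not simulations.

| $q$ | 1.1 | 2 | 3 | 10 | Bayes |
|---|---|---|---|---|---|
| error | 0.415 | 0.287 | 0.146 | 0.023 | 0.023 |

Three latent variables thus suffice to make $\ell_{10}$ best and the nearly $\ell_1$ potential worst, as in the experiment of Azizan et al. (2022). Replacing $2^{-1/9}$ by $2^{-1/2}$ makes $\ell_3$ best, as in that of Sun et al. (2023).

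## 6 Conclusion

On Gaussian mixtures, the generalization error of SMD is an arbitrary continuous function of the mirror exactly when $n/d\to0$ or the Bayes error vanishes. A network with eleven million weights trained on fifty thousand images has $n/d<0.005$. Our results concern linear models and designed covariances, so they do not identify the mechanism at work in such a network. They do show that an observed ordering of mirrors cannot be deduced from the potentials and from over-parametrization alone. An explanation must use the structure of the features.

Two questions remain open for $\delta e_*>0$: whether the exponents in Theorem 9 are optimal, and exactly which curves occur.

## Appendix A. Technical Proofs

We use two standard facts repeatedly.

- If finite convex functions on a finite-dimensional affine space converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. In particular, responses of circuits are continuous.
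- Uniform convergence on a compact set of mirrors can be checked along convergent sequences $\rho_i\to\rho$.

On $\mathcal P_C$, condition (2) bounds $\rho$, $\rho'$ and $(\rho')^{-1}$ by a common exponential. This justifies dominated convergence in the Gaussian integrals below.

### Proof of Lemma 2

Write $y_ix_i=\mu+\Sigma^{1/2}z_i$. Apply Theorem 1 with $\mathcal S_w=\mathcal C$, $\mathcal S_\lambda$ the unit ball, $B=\Sigma^{1/2}$ and $\Xi=-(1-\mu^Tw)\mathbf 1^T\lambda$. Then $\Phi$ is the least norm of a training residual over $\mathcal C$, so $\Phi=0$ exactly when $\mathcal C$ contains an interpolator. Also
$$\phi=\min_{w\in\mathcal C}\Big(\big\|\,\|\Sigma^{1/2}w\|\,h-(1-\mu^Tw)\mathbf 1\big\|-g^T\Sigma^{1/2}w\Big)_+.$$
With high probability both singular values of $[h,\mathbf 1]/\sqrt n$ lie in $[1-\eta,1+\eta]$. On that event the outer norm lies between $(1-\eta)\sqrt n\|r(w)\|$ and $(1+\eta)\sqrt n\|r(w)\|$ for all $w$. Take $t=0$ in Theorem 1. ∎

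### Proof of Lemma 3

Write $y_ix_i=\mu+\zeta+\zeta_i$, where $\mu+\zeta$ is the sample mean. The vector $\zeta$ is symmetric and independent of $(\zeta_i)$. The constraints in (1) read $(\mu+\zeta)^Tw=1$ and $\zeta_i^Tw=0$.

Let $w_\pm$ be the solutions with $\pm\zeta$ in place of $\zeta$. They have the same law. If $\mu^Tw_+<0$, then $-w_+/(1-2\mu^Tw_+)$ is feasible for $-\zeta$, and so $\psi(w_-)<\psi(w_+)$. In the same way, $\mu^Tw_-<0$ implies $\psi(w_+)<\psi(w_-)$. The two events are disjoint, so each has probability at most $\frac12$. ∎

### Proof of Lemma 4

Let $\mathcal V$ be the closure in $C(\mathcal K)$ of the set of responses. It contains the constants, by taking $c$ proportional to $b$. Two circuits that share only the coordinate $u_0$ are minimized independently. Hence $\mathcal V$ is a linear space.

*Step 1: if $f\in\mathcal V$, then $\rho\mapsto\rho'(f(\rho))$ is in $\mathcal V$.* By uniform continuity we may assume that $f$ is the response of a circuit $(\pi,U,c)$. Introduce a free scalar $x$, and minimize
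$$\Psi_\rho(u)+\theta\Big[\frac1{2l+1}\sum_{j=-l}^l\rho\Big(x+\frac jl\,u_0\Big)+\lambda\,\rho(c^Tu-x)\Big]$$
over $x$ and over $u\in U$ with $u_0=1$. This is again a circuit, with one new coordinate for each linear form inside the bracket. The form with $j=0$ is $x$ itself, so the optimal $x$ is a response.

As $\theta\to0$, the optimal $u$ tends to $u(\rho)$, and the optimal $x$ tends to the minimizer of the bracket at $u(\rho)$. Now let $l\to\infty$. Both limits are uniform on $\mathcal K$. Hence $\mathcal V$ contains
$$x_\lambda(\rho)=\arg\min_x\ \frac12\int_{-1}^1\rho(x+t)\,dt+\lambda\rho(f(\rho)-x).$$
As $\lambda\to0$, we have $x_\lambda\to0$ uniformly, since $\rho$ is even. The first order condition is
$$\tfrac12\big(\rho(1+x_\lambda)-\rho(1-x_\lambda)\big)=\lambda\,\rho'(f(\rho)-x_\lambda).$$
Its left side equals $x_\lambda\rho'(t)$ for some $t$ with $|t-1|\le|x_\lambda|$. Since $\rho'(1)=1$, we get $x_\lambda/\lambda\to\rho'(f(\rho))$ uniformly on $\mathcal K$.

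*Step 2: multiplication.* For $\chi\in C_c^\infty(\mathbb R)$, put $\Lambda_\chi(\rho)=\int\rho'\chi'$. Let $f\in\mathcal V$ and $\lambda\in\mathbb R$. Apply Step 1 to $t+\lambda f$ and take limits of Riemann sums in $t$. This shows that $\mathcal V$ contains
$$I_\lambda(\rho)=\int\rho'(t+\lambda f(\rho))\,\chi(t)\,dt=\int\rho'(t)\,\chi(t-\lambda f(\rho))\,dt.$$
As $\lambda\to0$, the quotient $(I_0-I_\lambda)/\lambda$ converges uniformly to $\Lambda_\chi f$. Thus $\Lambda_\chi\mathcal V\subset\mathcal V$.

*Step 3: density.* Since $1\in\mathcal V$, Step 2 shows that $\mathcal V$ contains the unital algebra generated by the functionals $\Lambda_\chi$. These functionals determine $\rho'$ up to an additive constant, and $\rho'(0)=0$. So they separate the points of $\mathcal K$. The Stone–Weierstrass theorem gives $\mathcal V=C(\mathcal K)$. ∎

### Proof of Lemma 5

*Step 1: the deterministic problem.* Let $J^*_\rho$ be the infimum of $J_\rho$ on $\{\Delta\ge0\}$. The function $\Delta$ is concave and continuous, and $\Delta(0,tG)>0$ for $t>1/\gamma$. Mixing a nearly optimal pair with this point and then clipping $V$ gives
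$$J^*_\rho=\inf\{J_\rho(u,V):\ \Delta(u,V)>0,\ V\text{ bounded}\}.\tag{4}$$
In particular $J^*_\rho$ is upper semicontinuous in $\rho$.

Split $G$ into a bounded part and a part of small $L^2$ norm. This gives a constant $C_1=C_1(\gamma)$ with $\sqrt{1+\gamma^2}\,\mathbb E[GV]\le C_1\|V\|_1+\frac12\|V\|_2$. Hence
$$\|V\|_2\le2C_1\|V\|_1-2\Delta(u,V).\tag{5}$$

We claim that a unique minimizer exists, and that the conditions
$$\rho_i\to\rho,\qquad\liminf\Delta(u^i,V^i)\ge0,\qquad\limsup J_{\rho_i}(u^i,V^i)\le J^*_\rho\tag{6}$$
imply $(u^i,V^i)\to(u_\rho,V_\rho)$ in norm.

Assume (6). Since $\rho_i(t)\ge|t|-1$, both $u^i$ and $\|V^i\|_1$ are bounded. By (5), so is $\|V^i\|_2$. Let $(u,V)$ be a weak limit along a subsequence. It is feasible, by weak lower semicontinuity of the norm. For every $A$, convexity gives
$$\rho_i(\alpha V^i)\ge\mathbf 1_{|V|\le A}\big[\rho_i(\alpha V)+\alpha\rho_i'(\alpha V)(V^i-V)\big].$$
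Take expectations, let $i\to\infty$, and then let $A\to\infty$. We obtain $J_\rho(u,V)\le\liminf J_{\rho_i}(u^i,V^i)\le J^*_\rho$. So $(u,V)$ is a minimizer. Applied to a minimizing sequence this proves existence, and strict convexity gives uniqueness.

The constraint is tight at the minimizer. Indeed $(0,0)$ is infeasible, and if $\Delta(u,V)>0$ then shrinking $(u,V)$ slightly would lower the cost. Tightness and $\liminf\Delta(u^i,V^i)\ge0$ force $\limsup\|V^i\|_2\le\|V\|_2$. The convergence is therefore strong, which proves the claim.

By upper semicontinuity of $J^*$, the minimizers for $\rho_i$ satisfy (6). So $u_\rho$, $V_\rho$ and $J^*_\rho$ are continuous in $\rho$. By compactness, for every $\varepsilon>0$ there is $\eta>0$ such that, for all $\rho\in\mathcal P_C$,
$$\Delta(u,V)\ge-\eta\ \text{ and }\ J_\rho(u,V)\le J^*_\rho+2\eta\quad\Longrightarrow\quad\|u-u_\rho\|+\|V-V_\rho\|_2<\varepsilon.\tag{7}$$

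*Step 2: reduction.* By strict convexity, $\hat w_\rho$ takes a common value $u_j$ on the $j$th group of copies. Write the weights of the noise features as $\alpha v$ with $v\in\mathbb R^N$. In the variables $w=(u,v)$, the mixture has mean $(m,0)$ and covariance $\operatorname{diag}(S,I/N)$.

Write the Gaussian vector of Lemma 2 as $g=(g',g'')$ with $g''\in\mathbb R^N$. Identify $v$ with the step function $V$ on $(0,1)$ that lists its entries in increasing order of the entries of $g''$. The quantities $J_\rho(u,V)$ and $\|V\|_2$ do not depend on this order, and the potential equals $(1+O(1/N))\,NJ_\rho(u,V)$.

The step function of $g''$ itself converges to $G$ in $L^2$, in probability. Hence, uniformly over bounded $u$ and all $v$,
$$\frac{g^T\Sigma^{1/2}w}{\sqrt n}=\sqrt{1+\gamma^2}\ \mathbb E[GV]+o_{\mathbb P}(1)(1+\|V\|_2),\qquad\|r(w)\|^2=R(u)^2+\|V\|_2^2.\tag{8}$$

*Step 3: cheap interpolators exist.* Fix $\rho_0\in\mathcal P_C$. By (4) there is a strictly feasible pair $(u^0,\chi(G))$, with $\chi$ bounded, whose cost is less than $J^*_{\rho_0}+\eta/2$. Consider the compact convex set
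$$\{(u^0,v):\ \|v\|_\infty\le\|\chi\|_\infty,\ J_{\rho_0}(u^0,V)\le J^*_{\rho_0}+\eta/2\}.$$
By the law of large numbers, with high probability it contains the point $v_i=\chi(g''_i)$, and this point is $(1+\eta')$-admissible for some fixed $\eta'>0$. By Lemma 2 the set contains an interpolator with high probability.

On this set, $J_\rho\le J^*_\rho+\eta$ for all $\rho$ in a neighborhood of $\rho_0$ that does not depend on $n$. Cover $\mathcal P_C$ by finitely many such neighborhoods. Then, with high probability, $\hat w_\rho$ satisfies $J_\rho\le J^*_\rho+2\eta$ for all $\rho\in\mathcal P_C$ at once.

*Step 4: cheap interpolators have the right error.* Let $\mathcal C$ be the set of $(u,v)$ for which some $\rho\in\mathcal P_C$ satisfies
$$J_\rho(u,V)\le J^*_\rho+2\eta\qquad\text{and}\qquad\|u-u_\rho\|+\big|\|V\|_2-\|V_\rho\|_2\big|\ge\varepsilon.$$
This set is deterministic and compact. On it, $u$ and $\|V\|_1$ are bounded independently of $n$.

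By (8), a $(1-\eta')$-admissible point of $\mathcal C$ satisfies $\Delta\ge-C_2(\eta'+o_{\mathbb P}(1))(1+\|V\|_2)$ for a constant $C_2$. For small $\eta'$, inequality (5) then bounds $\|V\|_2$, and so $\Delta\ge-\eta$. This contradicts (7). By Lemma 2, with high probability $\mathcal C$ contains no interpolator.

Steps 3 and 4 show that $(u,\|V\|_2)$, evaluated at $\hat w_\rho$, converges to $(u_\rho,\|V_\rho\|_2)$ uniformly in probability. The error is a function of these quantities, and it is continuous at every feasible pair. Indeed, if its denominator vanishes there, feasibility forces $m^Tu=1$, and the value is $Q(+\infty)=0$. ∎

### Proof of Lemma 6

Write $V=tG+V^\perp$ with $\mathbb E[GV^\perp]=0$. The constraint $\Delta\ge0$ becomes
$$t\ge0,\qquad\gamma^2t^2\ge R(u)^2+\|V^\perp\|_2^2.\tag{9}$$

*Model A.* Here $R(u)^2=(1-u_0)^2+\|Pu\|^2+\gamma^2(c^Tu)^2$. Let $U_1=\{u\in U:u_0=1\}$. For $u\in U_1$, the pair $(u,|c^Tu|G)$ is feasible, with cost
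$$H_\rho(u)=\Psi_\rho(u)+\mathbb E\rho(\alpha\,c^Tu\,G).$$
Let $u^\alpha(\rho)$ be the minimizer of this strictly convex function on $U_1$.

Fix $\alpha$, let $\gamma_i\to0$ and $\rho_i\to\rho$, and let $(u^i,V^i)$ be the minimizers from Lemma 5. Their costs have limit superior at most $\min_{U_1}H_\rho$. By (9), $\|V^i\|_1\ge t^i(\mathbb E|G|-\gamma_i)$. So $(u^i,t^i)$ is bounded.

Let $(u,t)$ be a subsequential limit. By (9), $u\in U_1$, $t\ge|c^Tu|$ and $V^i\to tG$ in $L^2$. Fatou's lemma gives
$$\Psi_\rho(u)+\mathbb E\rho(\alpha tG)\le\min_{U_1}H_\rho.$$
Hence $u=u^\alpha(\rho)$ and $t=|c^Tu|$. Since $m^Tu^i\to1$ and $(u^i)^TSu^i\to0$, we conclude that $\mathcal E\to Q(1/|c^Tu^\alpha(\rho)|)$. Finally, $u^\alpha(\rho)\to u(\rho)$ uniformly as $\alpha\to0$. This proves (A).

*The map $\mathcal T$.* For $T\ge0$, let $\beta_\rho(T)$ be the unique $\beta\ge0$ with $\mathbb E[G(\rho')^{-1}(\beta G)]=T$. Put
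$$F_\rho(T)=\min\{\mathbb E\rho(Y):\mathbb E[GY]=T\}.$$
By the tangent inequality for $\rho$, the minimum is attained at $Y=(\rho')^{-1}(\beta_\rho(T)G)$, and $\beta_\rho(T)$ is a subgradient of $F_\rho$ at $T$. Both $\beta$ and $F$ are jointly continuous on $\mathcal P_C\times[0,\infty)$. Thus $F_\rho$ is convex and strictly increasing, with $F_\rho'=\beta_\rho$.

We have $z_\rho=(\rho')^{-1}(\beta_\rho(1))$, so $\mathcal T$ is continuous. The inverse of $(\mathcal T\rho)'$ is $y\mapsto(\rho')^{-1}(\beta_\rho(1)y)/z_\rho$. Therefore
$$\mathbb E\big[G\,((\mathcal T\rho)')^{-1}(G)\big]=1/z_\rho.$$
So $\mathcal T\rho$ determines $z_\rho$, hence $\rho$ up to a constant factor, hence $\rho$.

*Model B.* Here $R(u)^2=R_0(u)^2+\gamma^2\|Pu\|^2$, where
$$R_0(u)^2=(1-\tau u_0)^2+\tau^2\big(s^{-2}u_0^2+(c^Tu)^2\big).$$
Put $\tilde\Psi_\rho(u)=\rho(u_0)+\theta\Psi_\rho(u)$. Let $u^{\theta,\tau}(\rho)$ be the minimizer over $U$ of the strictly convex function
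$$H_\rho(u)=\tau\tilde\Psi_\rho(u)+F_\rho(R_0(u)).$$

With $T=\gamma t$, any feasible pair satisfies
$$T^2\ge R_0(u)^2+\gamma^2\|Pu\|^2+\|V^\perp\|_2^2,\qquad J_\rho(u,V)\ge\tau\tilde\Psi_\rho(u)+F_\rho(T).\tag{10}$$
Conversely, let $u\in U$ and $T>R_0(u)$, and let $Y$ attain $F_\rho(T)$. Since $\|Y\|_2$ is bounded on $\mathcal P_C$, the pair $(u,Y/\gamma)$ is feasible for large $\gamma$. Its cost is $\tau\tilde\Psi_\rho(u)+F_\rho(T)$.

Fix $\theta$ and $\tau$, and let $\gamma_i\to\infty$ and $\rho_i\to\rho$. The optimal costs then have limit superior at most $\min_UH_\rho$. By (10), $(u^i,T^i)$ is bounded, and each subsequential limit satisfies
$$u\in U,\qquad T\ge R_0(u),\qquad\tau\tilde\Psi_\rho(u)+F_\rho(T)\le\min_UH_\rho.$$
Hence $u=u^{\theta,\tau}(\rho)$ and $T=R_0(u)$. By (10) again, $\gamma_i\|Pu^i\|\to0$ and $\|(V^i)^\perp\|_2\to0$. Also $t^i=T^i/\gamma_i\to0$. Provided $u_0>0$, it follows that
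$$\mathcal E\to Q\Big(\big(s^{-2}+(c^Tu/u_0)^2\big)^{-1/2}\Big),\qquad u=u^{\theta,\tau}(\rho).\tag{11}$$

As $\tau\to0$,
$$\tau^{-1}\big(H_\rho(u)-F_\rho(1)\big)\to\rho(u_0)-\beta_\rho(1)u_0+\theta\Psi_\rho(u).$$
So $u^{\theta,\tau}$ converges uniformly on $\mathcal P_C$ to the minimizer $u^\theta$ of the right side over $U$. Minimizing first with $u_0$ fixed shows that $u^\theta_0\to z_\rho>0$ uniformly as $\theta\to0$. This verifies the proviso in (11).

Finally, $u^\theta/u^\theta_0$ is the solution of the circuit for the mirror proportional to $\rho(u^\theta_0\,\cdot)$. It therefore converges uniformly to $u(\mathcal T\rho)$. Together with (11), this proves (B). ∎

### Proof of Theorem 7

By a diagonal argument, it suffices to show the following for each $\varepsilon>0$ and all large $n$. There is a mixture of dimension $d(n)$ with $\Sigma\succ0$ such that

- $\|\Sigma^{-1/2}\mu\|$ equals $s$ if $s<\infty$, and is at least $n$ if $s=\infty$;
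- $\mathbb P\big(\sup_{\mathcal K}|E(\hat w_\rho)-e(\rho)|>\varepsilon\big)\le\varepsilon$.

After a small uniform change, we may assume that $e$ takes values in $(e_*,\frac12)$. Then $f_*=\sqrt{Q^{-1}(e)^{-2}-s^{-2}}$ is continuous and positive on $\mathcal K$.

Suppose $e_*=0$. By Lemma 4, choose a circuit whose response approximates $f_*$. Scaling $\pi$ does not change the response, so we may assume $\delta(1+\sum_j\pi_j)<1$. Use Model A with the parameters given by Lemma 6, and with $\gamma$ so small that $\delta(1+\gamma^2)(1+\sum_j\pi_j)<1$.

Suppose $e_*>0$, so that $\delta=0$. By Lemma 6, $\mathcal T$ is a homeomorphism from $\mathcal K$ onto a compact set. Choose a circuit whose response approximates $f_*\circ\mathcal T^{-1}$ on that set, and use Model B. In this model $(\mu^Tw)^2\le s^2\,w^T\Sigma w$ for all $w$.

In both cases, Lemmas 5 and 6 give a block mixture on which the supremum is at most $\varepsilon/2$ with high probability. Its dimension is less than $d(n)$ for large $n$. Pad it with zero features up to dimension $d(n)$.

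It remains to make $\Sigma$ nonsingular and to adjust the Bayes error. Replace $\Sigma$ by $\Sigma+\eta^2I$, and give the last padding feature the mean $\eta a$. This feature contributes $a^2$ to $\|\Sigma^{-1/2}\mu\|^2$. If $s=\infty$, take $a=n$. Otherwise the other features contribute at most $s^2$, and we choose $a\in[0,s]$ to make the total exactly $s^2$.

Fix $n$ and let $\eta\to0$. Under the natural coupling, the data converge to the unperturbed data, which have rank $n$ almost surely. At data of full rank, the solution of (1) is jointly continuous in the data and in $\rho$. The error is jointly continuous in $(w,\mu,\Sigma)$ unless $\mu^Tw=0$ and $\Sigma^{1/2}w=0$, which is impossible for an interpolator. So the errors converge uniformly on $\mathcal K$, and a small enough $\eta=\eta(n)$ works. ∎

### Proof of Theorem 8

Assume statement 1. For each $n$, the function $\rho\mapsto\mathbb E\,E(\hat w_\rho)$ is continuous, by continuity of (1) and bounded convergence. These functions converge pointwise to $e$, so $e$ is of Baire class one. No classifier beats the Bayes error, so $e\ge e_*$. Lemma 3 gives $e\le\frac12$.

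Assume statement 2. Write $e=\lim_le_l$ with $e_l$ continuous, and clip each $e_l$ to $[e_*,\frac12]$. Write $\mathcal Q$ as an increasing union of compact sets $\mathcal K_l\subset\mathcal P_l$. Apply Theorem 7 to $e_l$ on $\mathcal K_l$, and let $l=l(n)$ grow slowly enough. ∎

### Proof of Theorem 9

Put $\sigma=(1+s^2)^{-1/2}$. Every $r(w)$ has inner product $1$ with $(1,\Sigma^{-1/2}\mu)$. So the range of $r$ lies in a hyperplane at distance $\sigma_n$ from the origin, where $\sigma_n\to\sigma$. For a compact set $\mathcal C$, define
$$\Gamma(w)=\frac{g^T\Sigma^{1/2}w}{\sqrt n\,\|r(w)\|},\qquad\omega(\mathcal C)=\mathbb E\max_{\mathcal C}\Gamma.$$
The maximum is an $n^{-1/2}$-Lipschitz function of $g$. It is therefore sub-Gaussian about $\omega(\mathcal C)$, with variance proxy $1/n$. Together with Lemma 2, this gives two facts.

- **(F1)** If $\mathcal C$ contains an interpolator with probability bounded away from zero, then $\liminf\omega(\mathcal C)\ge1$.
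- **(F2)** If $\mathcal C$ is convex and contains no interpolator with probability bounded away from zero, then $\limsup\omega(\mathcal C)\le1$.

*Step 1: witnesses.* For a potential $\psi$, let $t>0$ be the smallest median of $\psi(\hat w_\psi)$, and let $K=\{\psi\le t\}$. For $a<1$, the set $aK$ lies in $\{\psi<t\}$, so it contains an interpolator with probability at most $\frac12$. Apply (F2) with $a=a(n)$ so close to $1$ that $\omega(aK)\ge\omega(K)-1/n$. This gives $\limsup\omega(K)\le1$.

Next apply (F1) to the closure of $\{w\in K\setminus\{0\}:|E(w)-e(\psi)|\le\eta_n\}$, where $\eta_n\to0$ slowly. This set contains $\hat w_\psi$ with probability at least $\frac12-o(1)$.

Consequently, for $g$ in an event of high probability, $\|g\|^2/d\to1$ and each of the finitely many potentials has a *witness* $w\in K$ with
$$\Gamma(w)\to1,\qquad E(w)\to e(\psi),\qquad\text{while}\quad\max_K\Gamma\le1+o(1).\tag{12}$$
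Fix a sequence of such vectors $g$. By the Cauchy–Schwarz inequality, every witness satisfies
$$\|\Sigma^{1/2}w\|\ge(\sqrt\delta-o(1))\,\|r(w)\|.\tag{13}$$

*Step 2: comparing two witnesses.* Let $w_1\in K_1$ and $w_2\in K_2$ be witnesses for $\psi_1$ and $\psi_2$. Suppose that $K_2\subset(1+\epsilon)K_1$, with $\epsilon\ge0$ bounded. Put $r_i=r(w_i)$ and $\hat r_i=r_i/\|r_i\|$. Let $H$ be the harmonic mean of $\|r_1\|$ and $\|r_2\|$, and let $\lambda_i=H/(2\|r_i\|)$, so that $\lambda_1+\lambda_2=1$.

The point $w=(\lambda_1w_1+\lambda_2w_2)/(1+\epsilon)$ lies in $K_1$, and
$$(1+\epsilon)\,r(w)=H\,\frac{\hat r_1+\hat r_2}2+\epsilon\,r(0).$$
Since $\|r(0)\|=1$, (12) gives
$$1+o(1)\ge\Gamma(w)\ge\frac{1-o(1)}{\frac12\|\hat r_1+\hat r_2\|+\epsilon/H}.$$
Hence
$$\|\hat r_1-\hat r_2\|^2=4-\|\hat r_1+\hat r_2\|^2\le8\epsilon/H+o(1).$$

The map $x\mapsto x/\|x\|$ is $1/a$-Lipschitz on $\{\|x\|\ge a\}$. By (13), the ratios $\mu^Tw_i/\|\Sigma^{1/2}w_i\|$ therefore differ by at most $(s/\sqrt\delta+o(1))\|\hat r_1-\hat r_2\|$. Since $|Q'|\le1/\sqrt{2\pi}$,
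$$|e(\psi_1)-e(\psi_2)|^2\le\frac{4s^2}{\pi\delta}\cdot\frac\epsilon H+o(1).\tag{14}$$

For part (a), pass to a subsequence and relabel so that the medians satisfy $t_2\le t_1$. The hypothesis then gives $K_2\subset(1+\epsilon)K_1$. Since $H\ge\sigma_n$, (14) proves (a).

*Step 3: a witness with a large residual has error near $\frac12$.* Let $w$ be a witness and put $a=\mu^Tw$. If $a>1$, then $w/a\in K$ and
$$\Gamma(w/a)=\Gamma(w)\,\frac{\|r(w)\|}{\|\Sigma^{1/2}w\|}.$$
By (12), it follows that $(a-1)_+/\|\Sigma^{1/2}w\|\to0$. With (13) and Lemma 3, we obtain
$$0\le\frac12-e(\psi)\le\frac1{\sqrt{2\pi\delta}\,\|r(w)\|}+o(1).\tag{15}$$

*Step 4: from $\ell_1$ to $\ell_\infty$.* Use the normalized norms $|w|_q=d^{-1/q}\|w\|_q$, which are nondecreasing in $q$. Let $t_q$ and $K_q$ be the corresponding medians and balls. Then $t_q$ is nondecreasing in $q$.

Fix $R>\sigma$, let $t=t(n)>0$, and put $\mathcal C=\{w:|w|_1\le t,\ \|r(w)\|\le R\}$. We claim that
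$$\limsup\omega(\mathcal C)\ge1\quad\Longrightarrow\quad\liminf\frac{t_\infty}t\le\frac{2^{21}}{\sigma\delta^2}\Big(\frac R\sigma\Big)^{10}.\tag{16}$$

Work along a subsequence on which $\omega(\mathcal C)\ge1-o(1)$. Set
$$\kappa=\frac{\sigma^2}{8R^2},\qquad\beta=\frac{\delta^2\kappa^4}{64},\qquad h=\frac{2t}\beta.$$
Cover $\mathcal C$ by the cubes of side $h$ centered at points $h\nu$ with $\nu\in\mathbb Z^d$. If such a cube contains $w\in\mathcal C$, then $|\nu_i|\le2|w_i|/h$, and so $\|\nu\|_1\le\beta d$. The number of these cubes is at most
$$\beta^{-\beta d}\sum_{\nu\in\mathbb Z^d}\beta^{\|\nu\|_1}=\beta^{-\beta d}\Big(\frac{1+\beta}{1-\beta}\Big)^d\le e^{3d\sqrt\beta}.$$
By the sub-Gaussian maximal inequality, the intersection $D$ of $\mathcal C$ with one of the cubes satisfies, for large $n$,
$$\omega(D)\ge\omega(\mathcal C)-\sqrt{6d\sqrt\beta/n}\ge1-0.9\kappa.$$

Apply concentration to a fresh Gaussian vector $g$ and to $-g$. With high probability there are $w_\pm\in D$ with $\pm\Gamma(w_\pm)\ge1-\kappa$. Put $r_\pm=r(w_\pm)$ and $A=\|r_+\|+\|r_-\|\ge2\sigma_n$. Both $r_\pm$ lie in the hyperplane at distance $\sigma_n$ and have norm at most $R$. Hence
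$$\|r_+-r_-\|\le\sum_\pm\sqrt{\|r_\pm\|^2-\sigma_n^2}\le(1-4\kappa+o(1))A.$$
Let $w=\Lambda(w_+-w_-)$ with $\Lambda=1/(2\sigma\kappa)$. Then $r(w)=r(0)+\Lambda(r_+-r_-)$, and so
$$\Gamma(w)\ge\frac{(1-\kappa)\Lambda A}{1+(1-4\kappa+o(1))\Lambda A}\ge\frac{1-\kappa}{1-3\kappa+o(1)}.$$
The limit of the right side exceeds $1$, and $|w|_\infty\le\Lambda h$. By Lemma 2, the cube $\{|w|_\infty\le\Lambda h\}$ contains an interpolator with high probability. Thus $t_\infty\le\Lambda h=64t/(\sigma\delta^2\kappa^5)$, which is (16).

*Step 5: summation.* Pass to a subsequence along which every limit
$$L_j=\lim\log(t_\infty/t_{q_j})\in[0,\infty]$$
exists. Then $L_0\ge\dots\ge L_M$. Put
$$L_*=\log\frac{2^{21}}{\sigma\delta^2},\qquad R_j=\sigma\,e^{(L_j-L_*)_+/10}.$$

For $\sigma<R<R_j$, (16) with $t=t_{q_j}$ gives $\limsup\omega(\mathcal C)<1$. So with high probability $\Gamma$ is bounded away from $1$ on $\mathcal C$, which contains $K_{q_j}\cap\{\|r\|\le R\}$. Add these events to those of Step 1, letting $R$ increase to $R_j$ slowly. Then the witness $w_j$ for $\ell_{q_j}$ satisfies $\liminf\|r(w_j)\|\ge R_j$. When $R_j=\sigma$ this holds automatically.

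Write $D_j=|e(\ell_{q_j})-e(\ell_{q_{j-1}})|^2$. Since $R_{j-1}\ge R_j$, (15) gives
$$D_j\le\frac1{2\pi\delta R_j^2}.$$
In particular $D_j=0$ if $L_j=\infty$.

Suppose now that $L_j<\infty$ and $L_{j-1}-L_j\le1$. We have $K_{q_j}\subset(t_{q_j}/t_{q_{j-1}})K_{q_{j-1}}$. So (14) applies, with $\epsilon\to e^{L_{j-1}-L_j}-1\le2(L_{j-1}-L_j)$, and gives
$$D_j\le\frac{8s^2(L_{j-1}-L_j)}{\pi\delta R_j}.$$

Since $R_j\ge\sigma$ and $s^2\le\sigma^{-2}$, the two bounds show that whenever $L_j<\infty$,
$$D_j\le\frac3{\delta\sigma^3}\,\min(1,L_{j-1}-L_j)\,e^{-(L_j-L_*)_+/10}.$$
The intervals $\big(L_j,\ L_j+\min(1,L_{j-1}-L_j)\big)$ are disjoint and have length at most one. Therefore
$$\sum_jD_j\le\frac{3e^{1/10}}{\delta\sigma^3}\int_0^\infty e^{-(L-L_*)_+/10}\,dL=\frac{3e^{1/10}(L_*+10)}{\delta\sigma^3}\le\frac4{\delta\sigma^3}\Big(25+\log\frac1{\sigma\delta^2}\Big).$$
This proves (b). ∎
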